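# Testing for Direct Effects in Complex Longitudinal Data: The Optimal Test and the Limits of Randomization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An investigator who has randomized both a treatment and an intermediate variable expects to learn whether the treatment affects the outcome other than through the intermediate. The assignment probabilities are known, so no model should be needed. For the overall effect of a treatment this expectation is justified. By the g-null theorem (Robins, 1986, 1997), one need only ask whether the outcome helps to predict each treatment given the past. The resulting g-test requires no model for the covariates or the outcome.

For direct effects there has been no comparable answer. Robins (1997, Sec. 8.2) showed that a structural nested model can exclude a true null hypothesis of no direct effect, and the remedy in his Appendix 3 requires a model for the covariates. Robins and Wasserman (1997) and Robins (1999) instead weighted each subject by the inverse probability of the intermediate, which we call the mediator. Their tests rest on what is now called a Verma constraint (Robins, 1986; Verma and Pearl, 1990). Later work has supplied resampling tests for such constraints (Thams et al., 2023) and efficiency theory (Nabi, Guo and Liu, 2026). These methods need positivity, and their weights become unstable in long studies.

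Is that the fault of the methods or of the problem? The impossibility theorems of Robins and Ritov (1997) and Shah and Peters (2020) do not say, because they concern assignment probabilities that are unknown or ignored. Variance bounds for the mean under one regime (Kallus and Uehara, 2020) do not say either, because they can be exponentially large when a direct effect is trivial to detect. Moreover, the absence of a direct effect in every subject implies inequalities as well as equalities (Evans, 2018; Finkelstein et al., 2021; Kwon and Roth, 2024). These might have offered a way around the weights.

We answer the question for discrete data. We allow any number of times, any dependence on the past, and any known design, with or without positivity.

In Section 4 we find every nonnegative statistic whose mean is at most one under the direct-effect g-null hypothesis. Each is bounded by the inverse probability weight of a random *look-ahead regime*. Such a regime at some time fixes all remaining values of the mediator, and from then on may choose the treatment with knowledge of the outcome. This is our main structural result.

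In Section 5 we deduce a g-test for direct effects that is valid in finite samples. Against any specified alternative, its sample size is within a universal factor of the smallest possible. At level .05 and power .95 the factor is less than four, apart from rounding.

In Section 6 we determine which direct effects can be detected. The information the outcome carries about treatment must be compared with the information the covariates carry about later mediator values. In particular, if the mediator keeps responding to the covariates, then $n$ subjects can reveal a direct effect only when one occurs within $O(\log n)$ periods of the outcome.

In Section 7 we treat the sharp null hypothesis. For a short course of treatment followed by long follow-up, we show that *every* law of the data is exponentially close to one under which no subject has a direct effect. Hence no redefinition of the direct effect can remove the difficulty. We also find the length of treatment at which this conclusion stops holding. Proofs are in the Appendices.

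## 2. A Sequential Randomized Trial That Cannot Be Analyzed

The following hypothetical trial is a longer version of the one in Robins (1997). Each of 32,000 subjects is assigned by a fair coin to AZT ($A=1$) or placebo ($A=0$). In each of the next 101 weeks a binary marker $L_k$ is recorded. Prophylaxis ($Z_k=1$) is then given with probability .8 if $L_k=1$ and with probability .2 if $L_k=0$. At the end a binary outcome $Y$ is recorded.

Suppose the markers behave as independent fair coins in both arms, and $Y=A$ for every subject. The overall effect of AZT is significant at level .05 after five subjects. The case for a direct effect seems equally strong, because prophylaxis was randomized and has the same distribution in both arms. Indeed, had prophylaxis been assigned without regard to the markers, five subjects would have established a direct effect too.

Now consider a second population. Each subject carries independent fair bits $U_1,\dots,U_{101}$. The marker is $U_k$ under AZT and $1-U_k$ under placebo. The outcome is 1 exactly when $Z_k=U_k$ in most weeks. In this population AZT has no direct effect on anyone. It only changes how well prophylaxis is timed.

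The law of $(A,\bar L,\bar Z)$ is the same in the two populations. In the second, $Y\ne A$ only if $Z_k\neq L_k$ in most weeks. By Hoeffding's inequality this has probability at most

$$\exp\{-2(101)(.3)^2\}<1.3\times10^{-8}. \tag{2.1}$$

It follows that every valid .05-level test of no direct effect has power below .0505 in our trial. We shall see that this does not depend on the symmetry of the example.

## 3. The Testing Problem

### 3.1. The Observed Data

At each time $k=0,\dots,K$, covariates $L_k$ are recorded. A treatment $A_k$ and a mediator $Z_k$ are then assigned. The outcome $Y$ is recorded last. Each variable takes finitely many values. A variable with one value is simply absent, so a treatment given only at baseline is a special case.

Write $\bar A_k=(A_0,\dots,A_k)$, $\underline A_k=(A_k,\dots,A_K)$ and $\bar A=\bar A_K$, and likewise for other variables. The histories just before and just after $L_k$ is recorded are

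$$H_k^-=(\bar L_{k-1},\bar A_{k-1},\bar Z_{k-1}),\qquad H_k=(H_k^-,L_k).$$

We observe $n$ independent copies of $X=(\bar L,\bar A,\bar Z,Y)$.

The design consists of known probabilities $\pi_k(a_k,z_k\mid h_k)$, some of which may be zero. Let $\pi(x)$ be their product, and let $\pi_k^Z(z_k\mid h_k)$ be the margin of $\pi_k$ for the mediator.

A subject's *type* is the list of counterfactuals $L_k(\bar a_{k-1},\bar z_{k-1})$ and $Y(\bar a,\bar z)$. The coins used by the design are independent of the type. Let $q(x)$ be the probability that setting $(\bar a,\bar z)$ would produce $(\bar\ell,y)$. The law of $X$ is then

$$P(x)=q(x)\pi(x),\qquad q(x)=f(y\mid\bar\ell,\bar a,\bar z)\prod_{k=0}^K f(\ell_k\mid h_k^-). \tag{3.1}$$

The conditional laws $f$ are unrestricted.

### 3.2. Two Null Hypotheses

The *sharp null hypothesis* states that, for every subject, $Y(\bar a,\bar z)$ does not depend on $\bar a$.

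The *direct-effect g-null hypothesis*, which we abbreviate to the g-null, states that for each $m=0,\dots,K$,

$$\sum_{\ell_{m+1},\dots,\ell_K}q(x)\quad\text{does not depend on }\underline a_m. \tag{3.2}$$

This is condition (A3.11) of Robins (1997). It expresses that, with the mediator history held fixed, no static or dynamic choice of treatment changes the law of $Y$.

Let $\mathcal N_s$ and $\mathcal N$ be the sets of laws (3.1) that arise under the sharp null and the g-null. Both are compact and convex, and $\mathcal N_s\subseteq\mathcal N$.

A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every null law. Write $\Delta(P,\mathcal N)$ for the total variation distance from $P$ to $\mathcal N$. By coupling, every level $\alpha$ test of the g-null satisfies

$$\text{power at }P\ \le\ \alpha+n\,\Delta(P,\mathcal N). \tag{3.3}$$

The same bound holds for the sharp null, with $\mathcal N_s$ in place of $\mathcal N$.

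## 4. A g-Null Theorem for Direct Effects

### 4.1. Look-Ahead Regimes

If there is no direct effect, the outcome is settled once the mediator history is settled. From then on the outcome may be treated as a baseline covariate. This suggests the following definition.

**Definition:** A *look-ahead regime* $g$ consists of a stopping time $\tau\in\{0,\dots,K\}$ for the covariate sequence and rules that

*(i)* assign $(a_k,z_k)$ as a function of $\bar\ell_k$ for $k<\tau$;

*(ii)* fix all of $\underline z_\tau$ as a function of $\bar\ell_\tau$;

*(iii)* assign $a_k$ as a function of $(\bar\ell_k,y)$ for $k\ge\tau$.

Let $1_g(x)$ indicate that $x$ obeys these rules, and let $\mathcal W$ be the convex hull of the functions $1_g$. Thus $w\in\mathcal W$ gives the assignment probabilities of a random look-ahead regime. Rules that toss coins as they go are included, because all coins can be tossed in advance. In particular, $\pi\in\mathcal W$.

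### 4.2. The Theorem

**Theorem 4.1:** *(a)* For a function $w\ge0$, the following are equivalent:

*(i)* $\sum_x q(x)w(x)=1$ for every $q$ satisfying the sharp null;

*(ii)* $\sum_x q(x)w(x)=1$ for every $q$ satisfying the g-null;

*(iii)* $w\in\mathcal W$.

*(b)* A statistic $W\ge0$ has $E_QW\le1$ for all $Q\in\mathcal N$ if and only if, for some $w\in\mathcal W$, we have $W\le w/\pi$ on $\{\pi>0\}$.

**Example (4.1):** If there is no mediator, we may take $\tau=0$. Then $w/\pi$ has the form $\prod_k p_k(A_k\mid H_k,Y)/\pi_k(A_k\mid H_k)$. This is the likelihood ratio for adding $Y$ to the model for treatment, which is the principle of the original g-test.

**Example (4.2):** For a baseline treatment $A$, choose any $\lambda\in[0,1]$, any law $r$ and any conditional law $p$. Then

$$W=1-\lambda+\lambda\,\frac{r(\bar Z)\,p(A\mid\bar Z,Y)}{\pi(X)} \tag{4.1}$$

has mean at most one under the g-null.

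**Remark:** The linear constraints (3.2) are known. The new point is that signed combinations of them produce no further nonnegative statistics. This is what makes the optimality results and lower bounds below possible.

### 4.3. Repeated Outcomes and Other Exclusion Restrictions

Theorem 4.1 is a case of a more general result. Let a *stage* $v$ consist of a treatment $t_v$ and a response $r_v$, each with finitely many values. A partial order $\preceq$ on finitely many stages expresses the hypothesis that $r_v$ is affected only by those $t_u$ with $u\preceq v$. We use three definitions.

- A *type* $s$ gives each $r_v$ as a function $s_v$ of $(t_u:u\preceq v)$.
- A kernel $q(r\mid t)$ is *ordered* if, for every downward closed set $D$ of stages, the law of $r_D$ depends only on $t_D$.
- A *regime* $g$ chooses a minimal stage and its treatment, observes the response, and continues in the same way on the remaining stages. Each choice may depend on all responses seen so far.

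Let $1_g(t,r)$ indicate that $g$ assigns $t$ when the responses are $r$.

**Theorem 4.2:** Suppose the stages can be divided into two totally ordered sets, and let $w(t,r)\ge0$.

*(a)* The following are equivalent: *(i)* $\sum_t w(t,s(t))=1$ for every type $s$; *(ii)* $\sum qw=1$ for every ordered $q$; *(iii)* $w$ is a convex combination of the $1_g$.

*(b)* We have $\sum qw\le1$ for every ordered $q$ if and only if $w$ is bounded above by such a combination.

This covers, for example, the hypothesis of no direct effect on a repeatedly measured outcome. One set of stages pairs $Z_k$ with the next outcome. The other pairs $A_k$ with the next covariates.

**Remark:** The assumption cannot be dropped. Take three unrelated binary stages, and let $w$ be the indicator of

$$t_1=(1-r_2)r_3,\qquad t_2=(1-r_3)r_1,\qquad t_3=(1-r_1)r_2.$$

Baumeler and Wolf (2016) show that these equations have exactly one solution for every type, so *(i)* holds. But none of the three treatments can be fixed before a response is seen, so *(iii)* fails.

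For two unrelated stages, Theorem 4.2 is known in the foundations of physics (Short and Barrett, 2010; Oreshkov, Costa and Brukner, 2012). We are not aware of a previous result for two interlocking sequences of arbitrary length.

## 5. The Optimal g-Test

Given $w\in\mathcal W$, the *direct-effect g-test* rejects when

$$\prod_{i=1}^n \frac{w(X_i)}{\pi(X_i)}\ \ge\ \frac1\alpha. \tag{5.1}$$

That is, it rejects when a look-ahead regime predicts the observed assignments better than the probabilities that actually generated them. Define

$$J(P)=-\log\ \min_{w\in\mathcal W}E_P\left[\frac{\pi(X)}{w(X)}\right]. \tag{5.2}$$

For $\alpha<1/2$, let $n_\alpha(P)$ be the least $n$ at which some level $\alpha$ test of the g-null, of whatever form, has power at least $1-\alpha$ at $P$.

**Theorem 5.1:** For every $w\in\mathcal W$ and every $n$, the test (5.1) has level $\alpha$. For every law $P$ of the form (3.1) outside $\mathcal N$, we have $0<J(P)<\infty$ and

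$$\frac{\log[1/\{4\alpha(1-\alpha)\}]}{J(P)}\ \le\ n_\alpha(P)\ \le\ \left\lceil\frac{2\log(1/\alpha)}{J(P)}\right\rceil. \tag{5.3}$$

The test (5.1), with $w$ the minimizer in (5.2), achieves the upper bound.

At $\alpha=.05$ the two numerators are approximately 1.66 and 5.99. They do not depend on the design, the number of times, or the number of levels of any variable.

**Remark:** The optimal $w$ depends on the alternative, but validity does not, so a misspecified working model costs only power. If $M$ alternatives are of interest, average their $M$ products (5.1). The same proof shows that this adds only $\log M$ to the numerator of the upper bound.

**Remark:** The step from Theorem 4.1 to Theorem 5.1 uses the classical theory of tests between convex sets (Birgé, 1984; Le Cam, 1986). The statistics in Theorem 4.1(b) are now called e-variables (Grünwald, de Heide and Koolen, 2024).

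## 6. Which Direct Effects Can Be Detected?

### 6.1. An Information Inequality

With all conditional probabilities computed under $P$, put

$$T_m=\sum_{k=m}^K\log\frac{P(A_k\mid H_k,\bar Z,Y)}{P(A_k\mid H_k,\bar Z)},\qquad F_m=\sum_{k=m+1}^K\log\frac{P(L_k\mid H_k^-,\bar Z)}{P(L_k\mid H_k^-)}. \tag{6.1}$$

The variable $T_m$ measures the association between treatment and outcome in a standard analysis that adjusts for the past and the whole mediator history. The variable $F_m$ measures the feedback from covariates to later mediator values.

Let $m_0$ be a time such that (3.2) holds for all $m>m_0$. One may always take $m_0=K$. If treatment ends earlier, one may take the last treatment time. Put $S=\max_{m\le m_0}(T_m-F_m)$, and let $I$ denote mutual information.

**Theorem 6.1:** *(a)* If $P\in\mathcal N$, then for every $m$,

$$\sum_{k= m}^K I(A_k;Y\mid H_k,\bar Z)\ \le\ \sum_{k=m+1}^K I(L_k;\underline Z_k\mid H_k^-). \tag{6.2}$$

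*(b)* For every $P$, some test (5.1) based on a single subject has power at least

$$P\left[\max_{0\le m\le K}(T_m-F_m)\ge\log\{(K+1)/\alpha\}\right].$$

*(c)* For every $P$, we have $\Delta(P,\mathcal N)\le P(S>0)$.

When there is no mediator, (6.2) says that $Y$ is independent of each $A_k$ given $H_k$, as in the original g-null theorem. In general it bounds the spurious association that a standard analysis can find.

Parts *(b)* and *(c)* give a sharp threshold. Consider trials with $K\to\infty$ in which $S/K$ converges in probability to a constant $\kappa\ne0$. If $\kappa>0$, one subject gives power tending to one. If $\kappa<0$, no fixed number of subjects gives limiting power above $\alpha$.

When the $T_m-F_m$ obey a law of large numbers uniformly in $m$, the sign of $\kappa$ records whether (6.2) fails or holds strictly for $m\le m_0$. In this sense, (6.2) is all that remains of the equality constraints in a long study.

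### 6.2. Delayed Direct Effects

Label one value of the mediator 0, and let $e_k=1-\pi_k^Z(0\mid H_k)$. We say that the mediator is *responsive* at time $k$ if, with probability one,

$$\operatorname{Var}(e_k\mid H_k^-)\ge\sigma^2, \tag{6.3}$$

where $\sigma>0$ is fixed. Thus the newest covariates have some influence on the assignment. In Section 2, $\sigma^2=.09$.

**Theorem 6.2:** Let $Y$ take $c$ values. Suppose that at each of the last $d$ times (3.2) holds and the mediator is responsive. Then, whatever the direct effects of the earlier treatments,

$$\Delta(P,\mathcal N)\le\sqrt c\;e^{-\sigma^2d/2}. \tag{6.4}$$

Treatment may continue during the last $d$ times and may affect the covariates. By (3.3), a test can have power $\alpha+1/2$ only if

$$d\le 2\sigma^{-2}\log(2n\sqrt c).$$

This holds at every law satisfying the assumptions, not only at a least favorable one.

**Remark:** Exponential growth is the true order. Suppose $A$ is a binary baseline treatment, $Y$ is binary, and all $\pi_k\ge\varepsilon$. Suppose also that $E\{Y(1,\bar z)-Y(0,\bar z)\}=\delta>0$ for some $\bar z$.

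Let $W'=1\{\bar Z=\bar z,A=Y\}/\pi$ and $B=\varepsilon^{-(K+1)}$. Then $EW'=1+\delta$ and $E(W'-1)^2\le2B$. Take $W=1+\lambda(W'-1)$ with $\lambda=\delta/(8B)$, which is of the form (4.1). Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we obtain $J(P)\ge\delta^2/(16B)$.

## 7. The Sharp Null Hypothesis

### 7.1. Every Law Is Nearly Fully Mediated

The sharp null is stronger than the g-null and so may be easier to reject. To rule this out, we must construct a population in which no subject has a direct effect.

Let $\mathcal T$ be the set of times at which $A_k$ has more than one value. Put

$$T_m^\circ=-\sum_{k=m}^K\log P(A_k\mid H_k,\bar Z).$$

This is the value of $T_m$ for the most revealing outcome, $Y=\bar A$. Neither $T_m^\circ$ nor $F_m$ depends on the outcome.

**Theorem 7.1:** For every $P$ there is a population satisfying the sharp null, with the same covariate laws $f(\ell_k\mid h_k^-)$, whose observed law is within

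$$E_P\min\Big\{1,\ \sum_{m\in\mathcal T}\exp(T_m^\circ-F_m)\Big\} \tag{7.1}$$

of $P$ in total variation.

This threshold is also sharp. Suppose $K^{-1}\max_{m\in\mathcal T}(T^\circ_m-F_m)$ converges in probability to $\kappa^\circ$. If $\kappa^\circ<0$, then (7.1) tends to zero, for all outcome laws at once. If $\kappa^\circ>0$, then by Theorem 6.1(b) one subject suffices when $Y=\bar A$. So, away from the boundary, the mediator can account for every possible direct effect exactly when the remaining feedback always exceeds the remaining entropy of treatment.

**Corollary 7.1:** Suppose there are $N$ possible treatment histories. Suppose that at each of the last $d$ times there is no treatment and the mediator is responsive. Then, for every outcome law,

$$\Delta(P,\mathcal N_s)\le4\sqrt N\,e^{-\sigma^2d/2}. \tag{7.2}$$

**Corollary 7.2:** Let $\theta$ be any function of the counterfactual distribution that vanishes under the sharp null. Let $C$ be a confidence set for $\theta$ with coverage at least $1-\alpha$ in every population. Under the assumptions of Corollary 7.1,

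$$P(0\in C)\ge1-\alpha-4n\sqrt N\,e^{-\sigma^2d/2}.$$

**Proof:** Rejecting when $0\notin C$ is a level $\alpha$ test of the sharp null. Apply (3.3) and (7.2). ∎

The corollary covers controlled and natural direct effects. It also covers any other measure that is zero when nobody has a direct effect, which is the analogue of the sharp null criterion of Miles (2023).

**Remark:** The proof regards the design as a noisy channel from covariates to mediator, and the counterfactual covariates as a random code for the treatment. The posterior sampling step follows Yassaee, Aref and Gohari (2013). The feedback $F_m$ is related to directed information (Massey, 1990). Theorem 6.1 parallels the converse bound of Verdú and Han (1994) and the theory of non-signalling codes (Matthews, 2012; Girardi et al., 2025).

### 7.2. When Inequalities Outperform Every Test of the g-Null

The bound (6.4) involves the number of outcome values, whereas (7.2) involves the number of treatment histories. The difference is real.

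**Theorem 7.2:** For each $d=2^j$ with $j\ge1$, there is a trial with $2d$ times and a binary outcome, and a law $P$, with the following properties.

*(a)* Every level $\alpha$ test of the g-null has power at most $\alpha+\sqrt2\,n\,e^{-.045d}$.

*(b)* Some level $\alpha$ test of the sharp null has power one whenever $n\ge2d^{2.33}\log(1/\alpha)$.

**Proof:** At the first $d$ times, assign binary treatments by fair coins, with no covariates or mediator. At the last $d$ times, let the markers and mediator be as in the first population of Section 2. Let $\iota\in\{0,\dots,d-1\}$ have the last $j$ mediator values as its binary digits, and let $Y=A_\iota$. (This is the index function of communication complexity.) Part *(a)* follows from Theorem 6.2.

For *(b)*, fix any type with $Y=s(z',\iota)$, where $z'$ denotes the first $d-j$ mediator values. As $z'$ varies, there are at most $2^{d-j}$ vectors $(s(z',i))_{0\le i<d}$. With probability at least $1/2$, the treatment vector is none of them.

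In that case, whatever $Z'$ is, some $i$ has $s(Z',i)\neq A_i$. The design then gives $\iota=i$ conditional probability at least $5^{-j}$. Hence $Y\ne A_\iota$ with probability at least $5^{-j}/2$ under every sharp null law.

Reject when $Y=A_\iota$ for all subjects. This test has power one, and its level is at most $\exp(-n5^{-j}/2)$. Finally, $5^j<d^{2.33}$. ∎

## 8. From Randomization to Direct Effects?

In a short study, or one with little feedback, the test (5.1) uses the data nearly as well as any valid test can. In a long study with a responsive mediator, randomization identifies a delayed direct effect but may supply almost no evidence for it. A finding of such an effect must then rest on assumptions that exclude the nearby null laws, such as a Markov property or a parametric model for the effect of the mediator. Those assumptions may be reasonable, but the design does not guarantee them. The remedy available by design is to reduce the feedback, for example by giving some subjects a mediator schedule fixed in advance.

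We leave three matters open. We have not characterized the optimal test of the sharp null, which by Theorem 7.2 can be far more powerful than (5.1). We have not given an efficient algorithm for the convex program (5.2). And we have treated only discrete variables, although no bound depends on the number of covariate or mediator values.

## Appendix 1: Proofs of Theorems 4.1 and 4.2

**Notation.** Put $\Phi_w(s)=\sum_t w(t,s(t))$. Let $C_1$ and $C_2$ be the two totally ordered sets, with first elements $u$ and $v$ when they are nonempty.

Let $D_1$ consist of the stages of $C_1$ that lie above no stage of $C_2$, and define $D_2$ symmetrically. Then $D_1$ is nonempty exactly when $u$ exists and is minimal. In that case the stages $x$ with $x\not\succeq u$ are exactly those of $D_2$.

When $u$ is minimal, a type consists of its restriction $s_{D_2}$ and one *branch* $s^i$ for each value $i$ of $t_u$. The branch lists the functions $s_x$, for $x\succeq u$, with $t_u$ set to $i$. These components can be chosen independently, and

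$$\Phi_w(s)=\sum_i\Phi_i(s_{D_2},s^i). \tag{A1.1}$$

To describe $\Phi_i$, let $w^{i,b}$ be $w$ with $(t_u,r_u)$ set to $(i,b)$, regarded as a function on the remaining stages. On branches with $s_u(i)=b$, the function $\Phi_i$ equals $\Phi_{w^{i,b}}$.

**Lemma A1.1:** Suppose $w\ge0$ and $\Phi_w(s)=\xi(s_{D_1})+\eta(s_{D_2})$ with $\xi,\eta\ge0$. Then $w=w_1+w_2$ for some $w_1,w_2\ge0$ with $\Phi_{w_1}=\xi$ and $\Phi_{w_2}=\eta$.

**Proof:** We use induction on the number of stages. With no stages, $w$ is the number $\xi+\eta$ and there is nothing to prove.

*Case 1: $\min\xi=0$.* If $D_1$ is empty, take $w_1=0$. Otherwise choose a type $s_*$ at which $\xi$ vanishes, and define

$$\eta_i(s_{D_2})=\Phi_i(s_{D_2},s_*^i),\qquad \xi_i=\Phi_i(s_{D_2},s^i)-\eta_i(s_{D_2}).$$

By (A1.1), $\xi_i$ is the change in $\Phi_w$ when branch $i$ changes from $s_*^i$ to $s^i$ and the other branches stay as in $s_*$. It therefore equals the value of $\xi$ at the changed type. So $\xi_i$ is nonnegative and depends only on the part of $s^i$ in $D_1$. Also $\eta_i\ge0$ and $\sum_i\eta_i=\eta$, whence $\sum_i\xi_i=\xi$.

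Removing $u$ replaces $D_1$ by $D_1\setminus\{u\}$ and can only enlarge $D_2$. The induction hypothesis therefore splits each $w^{i,b}$ according to $\Phi_i=\xi_i+\eta_i$. Reassembling the pieces gives $w_1$ and $w_2$.

*Case 2: $\min\eta=0$.* This is symmetric.

*General case.* Let $\xi_0=\min\xi$ and $\eta_0=\min\eta$, and suppose both are positive. By Case 1, split from $w$ a piece whose $\Phi$ is $\xi-\xi_0$. By Case 2, split from the remainder a piece whose $\Phi$ is $\eta-\eta_0$. What is left has $\Phi\equiv\xi_0+\eta_0$. Divide it between the two pieces in the ratio $\xi_0:\eta_0$. ∎

**Proof of Theorem 4.2(a).** *(ii) implies (i)* because every type defines an ordered kernel.

*(iii) implies (ii).* Let a regime begin at stage $x$. Under an ordered $q$, the law of $r_x$ depends only on $t_x$. Given $t_x$ and any $r_x$ of positive probability, the conditional kernel on the remaining stages is ordered. This is because adding $x$ to a downward closed set of those stages gives a downward closed set. Induction now gives $\sum q1_g=1$.

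*(i) implies (iii).* We show by induction that if $w\ge0$ and $\Phi_w\equiv\gamma$, then $w$ is a nonnegative combination of the $1_g$ with total weight $\gamma$. With no stages this is trivial.

Say that $w$ *starts at* $u$ if every $\Phi_i$ in (A1.1) is a constant $\gamma_i$. The claim then follows. Indeed, by induction each $w^{i,b}$ is $\gamma_i$ times a mixture of regimes. Assign $t_u=i$ with weight $\gamma_i$, and for each $b$ draw the continuation independently from the corresponding mixture.

If $D_2$ is empty, the terms of (A1.1) have no arguments in common and their sum is constant. Each is therefore constant, so $w$ starts at $u$. Symmetrically, if $D_1$ is empty then $w$ starts at $v$.

In the remaining case $u$ and $v$ are both minimal. Every stage outside $D_1\cup D_2$ lies above both; call this set $E$. Sorting terms by the values $i$ of $t_u$ and $j$ of $t_v$ gives

$$\gamma=\sum_{i,j}\Phi_{ij}\big(s^i_{D_1},\,s^j_{D_2},\,s^{ij}_E\big).$$

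The argument $s^{ij}_E$ occurs in only one term, so that term does not depend on it. The arguments $s^i_{D_1}$ and $s^j_{D_2}$ occur together in only one term, so the mixed differences of that term vanish. Hence

$$\Phi_{ij}=\xi_{ij}(s^i_{D_1})+\eta_{ij}(s^j_{D_2}).$$

Normalizing so that $\min\xi_{ij}=0$ makes both summands nonnegative.

For each value of $(t_u,r_u,t_v,r_v)$, apply Lemma A1.1 to the remaining stages. Reassembling gives $w=w_1+w_2$, where the $(i,j)$ terms of $\Phi_{w_1}$ and $\Phi_{w_2}$ are $\xi_{ij}$ and $\eta_{ij}$. Now

$$\gamma=\sum_i\Big\{\sum_j\xi_{ij}(s^i_{D_1})\Big\}+\sum_j\Big\{\sum_i\eta_{ij}(s^j_{D_2})\Big\}.$$

No two braces share an argument, so each is constant. Thus $w_1$ starts at $u$ and $w_2$ starts at $v$. The claim holds for both, and hence for $w$. ∎

**Proof of Theorem 4.2(b).** Sufficiency follows from part *(a)*.

For necessity, note that the ordered kernels form a nonempty polytope $\{q\ge0:Mq=b\}$. By linear programming duality there is a vector $\nu$ with $M^{\mathsf T}\nu\ge w$ and $\gamma:=b^{\mathsf T}\nu\le1$. For any regime $g$, the function $M^{\mathsf T}\nu+(1-\gamma)1_g$ is at least $w$ and satisfies *(ii)*. Apply part *(a)*. ∎

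**Proof of Theorem 4.1.** Let $C_1$ begin with a stage that has no treatment and has response $L_0$. Follow it by stages with treatments $Z_0,\dots,Z_K$. The last of these has response $Y$, and the others have none.

Let $C_2$ consist of stages with treatments $A_0,\dots,A_K$. The stage of $A_k$ has response $L_{k+1}$, or none if $k=K$. Place it above the stage of $Z_k$.

The types for this order are those allowed by the sharp null. The ordered kernels are the $q$ of the form (3.1) that satisfy (3.2) for all $m$.

A regime sees only covariates until it assigns $Z_K$. Let $\tau$ be the number of treatments $A_k$ it has assigned by then. This identifies the regimes with the look-ahead regimes, and part *(a)* follows. For part *(b)*, apply Theorem 4.2(b) to $\pi W$, taken to be zero where $\pi=0$. ∎

## Appendix 2: Proofs for Sections 5 and 6

**Proof of Theorem 5.1.** The level follows from Theorem 4.1, independence and Markov's inequality.

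Let $\rho(Q)=\sum_x\sqrt{P(x)Q(x)}$. Let $Q_*$ maximize $\rho$ over $\mathcal N$, with value $\rho_*$. We claim that

$$e^{-J(P)}=\rho_*^2. \tag{A2.1}$$

For $W=w/\pi$ with $w\in\mathcal W$, the Cauchy–Schwarz inequality and $E_{Q_*}W\le1$ give $\rho_*^2\le E_P(1/W)$.

For the reverse inequality, note that a constant $q$ gives a null law that is positive wherever $\pi$ is. The square root has infinite slope at zero, so $Q_*$ must be positive wherever $P$ is. The derivative of $\rho$ from $Q_*$ toward any $Q\in\mathcal N$ is nonpositive. Therefore

$$\sum_{x:P(x)>0}Q(x)\sqrt{P(x)/Q_*(x)}\le\rho_*.$$

Define $W_*=\rho_*^{-1}\sqrt{P/Q_*}$ on the support of $P$, and zero elsewhere. By Theorem 4.1(b), $W_*\le w/\pi$ for some $w\in\mathcal W$. Hence $E_P(\pi/w)\le E_P(1/W_*)=\rho_*^2$. This proves (A2.1), and with it $0<J(P)<\infty$.

With this $w$, Markov's inequality applied to $\prod_i\pi(X_i)/w(X_i)$ shows that (5.1) fails to reject with probability at most $e^{-nJ(P)}/\alpha$. This gives the upper bound.

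Conversely, suppose some test has level $\alpha$ and power $1-\alpha$. Then $P^n$ and $Q_*^n$ are at total variation distance at least $1-2\alpha$. The square of that distance is at most $1-\rho_*^{2n}$. So $e^{-nJ(P)}\le4\alpha(1-\alpha)$, which is the lower bound. ∎

The next lemma turns Theorem 4.1 into a bound on the distance to the null. For an event $G$ and a look-ahead regime $g$ that stops at history $h_m$, define

$$V(h_m)=\sum 1_g(x)\,1_G(x)\,f(y\mid\bar\ell,\bar a,\bar z)\prod_{k>m}f(\ell_k\mid h_k^-),$$

where the sum is over all $x$ extending $h_m$.

**Lemma A2.1:** Suppose (3.2) holds for all $m>m_0$. Suppose also that $V(h_m)\le1$ for every $g$ and every stopping history with $m\le m_0$. Then $\Delta(P,\mathcal N)\le P(G^c)$.

**Proof:** Until it stops, $g$ is an ordinary regime. Hence $\sum_x q1_g1_G$ is an average of the $V(h_m)$ over the stopping histories that have positive probability under $g$.

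If $m>m_0$, the remainder of the trial from such a history satisfies the g-null. Theorem 4.1(a) then gives $V(h_m)\le1$. It follows that $\sum_{x\in G}q(x)w(x)\le1$ for all $w\in\mathcal W$.

By the minimax theorem, $\Delta(P,\mathcal N)=E_P\varphi-t$ for some function $0\le\varphi\le1$, where $t=\max_{Q\in\mathcal N}E_Q\varphi$. If $t=0$, then $\varphi$ vanishes on $\{\pi>0\}$ and we are done. Otherwise Theorem 4.1(b) gives $\pi\varphi\le tw$ for some $w\in\mathcal W$. Therefore

$$E_P\varphi\le P(G^c)+t\sum_{x\in G}q(x)w(x)\le P(G^c)+t.\qquad∎$$

**Proof of Theorem 6.1.** Define

$$w_m(x)=\Big\{\prod_{k<m}\pi_k\Big\}\,P(\underline z_m\mid h_m)\prod_{k\ge m}P(a_k\mid h_k,\bar z,y),$$

choosing undefined conditional laws arbitrarily. Then $w_m\in\mathcal W$. Put $W_m=w_m/\pi$.

Factor the law of $(\underline A_m,\underline Z_m,\underline L_{m+1})$ given $H_m$ in two ways, first in time order and then with the mediator first:

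$$\prod_{k\ge m}\pi_k\prod_{k>m}P(L_k\mid H_k^-)=P(\underline Z_m\mid H_m)\prod_{k\ge m}P(A_k\mid H_k,\bar Z)\prod_{k>m}P(L_k\mid H_k^-,\bar Z). \tag{A2.2}$$

This shows that $W_m=\exp(T_m-F_m)$ on the support of $P$.

*(a)* If $P\in\mathcal N$, then $E_PW_m\le1$. Jensen's inequality gives $E_PT_m\le E_PF_m$, which is (6.2).

*(b)* Use the average of $w_0,\dots,w_K$ in (5.1).

*(c)* Let $G=\{x:P(x)>0,\ S(x)\le0\}$. Factor the law of the data given $h_m$ once more, now with $\underline z_m$ and then $y$ first. For $x\in G$ this gives

$$f(y\mid\bar\ell,\bar a,\bar z)\prod_{k>m}f(\ell_k\mid h_k^-)=W_m(x)\,P(y\mid h_m,\bar z)\prod_{k>m}P(\ell_k\mid h_k^-,\bar z,y).$$

For $m\le m_0$ we have $W_m\le1$ on $G$. Under a regime that stops at $h_m$, the vector $\bar z$ is fixed and each $a_k$ is determined by $(\bar\ell_k,y)$. Summing over $\ell_K,\dots,\ell_{m+1}$ and then over $y$ gives $V(h_m)\le1$. Apply Lemma A2.1. ∎

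**Lemma A2.2:** Suppose (6.3) holds at time $k$, and let $p_k$ be a law for $Z_k$ determined by $H_k^-$. Then

$$E_P\Big[\big\{p_k(Z_k)/\pi_k^Z(Z_k\mid H_k)\big\}^{1/2}\ \Big|\ H_k^-\Big]\le e^{-\sigma^2/2}.$$

**Proof:** Given $H_k$, the expectation is $\sum_z\{p_k(z)\pi_k^Z(z\mid H_k)\}^{1/2}$. This is at most one minus half the squared total variation distance between the two laws. That distance is at least $|e_k-\{1-p_k(0)\}|$, whose mean square given $H_k^-$ is at least $\sigma^2$. Finally, $1-\sigma^2/2\le e^{-\sigma^2/2}$. ∎

**Proof of Theorem 6.2.** Let $m_0=K-d$. Put

$$p_k(z\mid h_k^-)=\sum_\ell f(\ell\mid h_k^-)\,\pi_k^Z(z\mid h_k^-,\ell),\qquad \Lambda=\prod_{k>m_0}\frac{\pi_k^Z(Z_k\mid H_k)}{p_k(Z_k\mid H_k^-)},$$

with $0/0=0$. Let $G=\{\Lambda\ge c\}$.

Suppose $g$ stops at $h_m$ with $m\le m_0$. Substituting a fixed $y$ in its rules gives an ordinary regime $g_y$ from $h_m$ onward, in which $\underline z_m$ is fixed. Under $g_y$, each factor of $\Lambda$ has conditional mean at most one given $H_k^-$. By Markov's inequality, $G$ has probability at most $1/c$ under $g_y$. Hence

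$$V(h_m)=\sum_y\operatorname{pr}_{g_y}(Y=y,\ G\mid h_m)\le1.$$

Under $P$, on the other hand, Lemma A2.2 and iterated expectations give

$$P(G^c)\le\sqrt c\,E_P\Lambda^{-1/2}\le\sqrt c\,e^{-\sigma^2d/2}.$$

Apply Lemma A2.1. ∎

## Appendix 3: Proofs for Section 7.1

**Proof of Theorem 7.1.** *The population.* Attach an independent random number to each time $k$ and each $(\bar a_{k-1},\bar z_{k-1})$. Use it to draw $L_k(\bar a_{k-1},\bar z_{k-1})$ from $f(\cdot\mid h_k^-)$, where $h_k^-$ contains the counterfactual covariates already drawn along that history. Let $U$ be the collection of all these covariates.

Let $\omega(\bar a,\bar z)$ be the product of the design probabilities evaluated at $(\bar L(\bar a,\bar z),\bar a,\bar z)$. This is the probability, given $U$, that the trial assigns $(\bar a,\bar z)$.

For each $\bar z$, draw a treatment history $\hat A(\bar z)$ with probabilities proportional to $\omega(\cdot,\bar z)$, or arbitrarily if these all vanish. Then draw

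$$Y(\bar z)\sim f\big(\,\cdot\mid\bar L(\hat A(\bar z),\bar z),\,\hat A(\bar z),\,\bar z\big).$$

All of this is done before the trial begins. Setting $Y(\bar a,\bar z)=Y(\bar z)$ defines a population that satisfies the sharp null.

*A coupling with $P$.* Run the trial in this population, and write $\hat A=\hat A(\bar Z)$. Given $(U,\bar Z)$, the histories $\hat A$ and $\bar A$ are independent and have the same law. Hence $(\bar L(\hat A,\bar Z),\hat A,\bar Z,Y(\bar Z))$ has law exactly $P$. This vector equals the observed data whenever $\hat A=\bar A$. The total variation distance is therefore at most

$$\operatorname{pr}(\hat A\ne\bar A)=E\frac{R}{1+R}\le E\min(1,R),\qquad R=\sum_{\bar a'\ne\bar A}\frac{\omega(\bar a',\bar Z)}{\omega(\bar A,\bar Z)}.$$

*The mean of $R$.* Condition on $(\bar L,\bar A,\bar Z)=(\bar\ell,\bar a,\bar z)$. Suppose $\bar a'$ first differs from $\bar a$ at time $m$. Along $(\bar a',\bar z)$, the covariates through time $m$ are $\bar\ell_m$. The later ones use random numbers that are independent of the conditioning event. So the conditional mean of $\omega(\bar a',\bar z)$ is

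$$\Big\{\prod_{k<m}\pi_k\Big\}\,P(\underline A_m=\underline a_m',\ \underline Z_m=\underline z_m\mid h_m).$$

Summing over $\bar a'$ and using (A2.2), we obtain

$$E(R\mid\bar L,\bar A,\bar Z)\le\sum_{m\in\mathcal T}\frac{P(\underline Z_m\mid H_m)}{\prod_{k\ge m}\pi_k}=\sum_{m\in\mathcal T}\exp(T_m^\circ-F_m). \tag{A3.1}$$

Jensen's inequality for the concave function $\min(1,\cdot)$ completes the proof. ∎

**Proof of Corollary 7.1.** Let $m_0=K-d$. The $m$th term of (A3.1) equals

$$B_m\prod_{k>m_0}\frac{P(Z_k\mid H_m,\bar Z_{k-1})}{\pi_k^Z(Z_k\mid H_k)},\qquad B_m=\frac{P(Z_m,\dots,Z_{m_0}\mid H_m)}{\prod_{k=m}^{m_0}\pi_k}.$$

The design probabilities cancel in $E_PB_m$. Hence $E_PB_m\le N_m$, where $N_m$ is the number of sequences $(a_m,\dots,a_{m_0})$. By Lemma A2.2 and Jensen's inequality, the square root of the $m$th term has mean at most $\sqrt{N_m}\,e^{-\sigma^2d/2}$.

As $m$ runs through $\mathcal T$, the number $N_m$ starts at $N$ and is at least halved at each step. So $\sum_{m\in\mathcal T}\sqrt{N_m}<4\sqrt N$. The result follows from (7.1) and the inequality $\min(1,\sum x_m)\le\sum\sqrt{x_m}$. ∎
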